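# Sharp Buffer Thresholds for the Error Floor of Semi-Asynchronous Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In time-triggered federated learning (FL) with over-the-air computation (AirComp), tier $m$ of $M$ uploads in the slots divisible by $m$. Convex weights combine the tiers in the channel and combine the current signal with $N$ buffered ones at the server. We determine the smallest heterogeneity error floor that such weights can attain, for smooth losses, unnormalized gradients, a noiseless channel and a constant learning rate tending to zero. When the tiers hold comparable amounts of data, the floor has a phase transition at $N=(\log M)^{\kappa+o(1)}$, where $\kappa\approx0.1259$. Below this length, no weights improve asymptotically on the trivial floor. Above it, the floor tends to zero, and it becomes exactly zero at $N=(\log M)^{1+o(1)}$. The proof determines how few multiples a large subset of $\{1,\dots,M\}$ can have. With Gaussian noise and scalar quadratic losses, the same obstruction multiplies the long-run minimax error by $(\log M)^{\lambda+o(1)}$, $\lambda\approx0.152$, even for an unrestricted server. For equal data shares, staggered uploads make the noiseless floor tend to zero without any buffer.**

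***Index Terms*—Semi-asynchronous federated learning, over-the-air computation, error floor, lower bounds, sets of multiples.**

## I. Introduction

Semi-asynchronous FL allows fast clients to keep working while slow clients finish. SA-AirFed, proposed by Zheng, Deng, Yi, Shin and Nallanathan [1], combines the time-triggered tiers of [2] with analog aggregation [3]. Its server stores $N=M$ past signals, and its weights are nonnegative and sum to one. Even without channel errors, the convergence bound in [1] retains a floor of $3\zeta^2/2$, where $\zeta$ measures gradient dissimilarity. We ask how far this floor and this buffer can be reduced.

Floors of order $\zeta^2$ are familiar in asynchronous optimization [4]. Scaling each update by its computation time removes them [5], [6], but violates the unit-sum constraint. Rodio et al. [7] bound the bias caused by a mismatch between aggregation weights and data shares. For unit-sum weights, Rahimi and Kalogerias [8] show that the mismatch can be eliminated exactly when a Hall-type condition holds. They leave the analysis of the infeasible case to later work.

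For SA-AirFed, Hall's condition is arithmetic, because a set of tiers can be heard only at its multiples. Following work of Erdős [9] and Tenenbaum, Ford [10] proved that the multiples of $(M/2,M]$ have density $(\log M)^{-\delta_0+o(1)}$, where $\delta_0\approx0.0861$. This shows that a buffer of length $(\log M)^{\delta_0-o(1)}$ is necessary. However, Hall's condition involves every subset of the tiers, and the elementary density bound for an arbitrary dense subset is only of order $1/\log M$.

Related work treats extremal product sets [11], divisors with primes from a prescribed set [12], small GCD sums [13], and distinct multiples in an interval [14], [15]. To our knowledge, the minimum density over all subsets of a given size has not been determined. Our upper bound adapts the splitting argument of [9]. Our lower bound uses prime blocks and counts of close divisors, as in [10], but must hold for every subset.

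Our contributions are as follows.

- We give the exact small-step floor of the noiseless system for every $M$, $N$ and data profile.
- We show that subsets of $\{1,\dots,M\}$ of any fixed density in $(0,1)$ have minimum density of multiples $(\log M)^{-\kappa+o(1)}$. We also find the second-order term, and the exponent for sets sparser by a power of $\log M$.
- For comparable data shares, we obtain the floor on both sides of the buffer threshold. For equal shares, we obtain its limit inside the critical window.
- We find the noise cost of the schedule on scalar quadratics, and show that upload offsets remove the noiseless obstruction for equal shares.

Section II gives the model and Section III the exact floor. Section IV contains the asymptotic results, Section V gives numerical values, and Section VI concludes. Table I lists the main notation.

TABLE I: Notation Summary

| Notation | Definition |
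|---|---|
| $[M]$, $T$, $\ell$ | $\{1,\dots,M\}$, $\operatorname{lcm}(1,\dots,M)$, $\log\log M$ |
| $\pi_m$, $\pi(S)$ | Data share of tier $m$ and of a set $S$ of tiers |
| $\mathbb E_k$, $\mathbb P_k$ | Average and probability over a uniform $k$ modulo $T$ |
| $\omega(n)$, $\Omega(n)$ | Number of prime factors without and with multiplicity |
| $\Phi$ | Standard normal distribution function |
| $f\ll g$ | $f=O(g)$ |

## II. System Model

### A. Semi-Asynchronous Aggregation

Tier $m$ has loss $F_m$, and the global loss is $F=\sum_m\pi_mF_m$. In slot $k\ge1$, the server receives

$$\mathbf y^{(k)}=\sum_{m\in[M],\ m\mid k}\alpha_m^{(k)}\nabla F_m(\mathbf w^{(k-m)})+\mathbf n^{(k)}\tag{1}$$

and updates

$$\mathbf u^{(k)}=\sum_{\tau=0}^{N}s_\tau^{(k)}\mathbf y^{(k-\tau)},\qquad \mathbf w^{(k)}=\mathbf w^{(k-1)}-\eta\,\mathbf u^{(k)}.\tag{2}$$

This is the recursion analyzed in [1, App. B], with perfect channel alignment. As in that analysis, gradients are not normalized. We take $\mathbf n^{(k)}=0$ except in Section IV-C.

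**Definition 1 (Policy)** A policy chooses probability vectors $\alpha^{(k)}$ on $\{m\in[M]:m\mid k\}$ and $s^{(k)}$ on $\{0,\dots,\min(N,k-1)\}$. It may depend on the losses and on the whole trajectory.

**Definition 2 (Coverage)** Let $W_k$ be the set of tiers dividing at least one of $k-N,\dots,k$. For $S\subseteq[M]$, put $c_N(S)=\mathbb P_k(W_k\cap S\ne\emptyset)$. In particular, $d(S):=c_0(S)$ is the density of the multiples of $S$.

**Definition 3 (Balanced Profile)** The data shares are balanced if $1/(C_0M)\le\pi_m\le C_0/M$ for all $m$, with $C_0$ independent of $M$.

### B. Problem Formulation

We seek the smallest worst-case value, over policies and as $\eta\to0$, of

$$\mathcal E=\limsup_{K\to\infty}\frac1K\sum_{k<K}\|\nabla F(\mathbf w^{(k)})\|^2 .$$

## III. Convergence Analysis

**Assumption 1 (Smoothness)** Every $\nabla F_m$ is $L$-Lipschitz, and $F$ is bounded below.

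**Assumption 2 (Dissimilarity)** $\|\nabla F_m(\mathbf w)-\nabla F(\mathbf w)\|\le\zeta$ for all $m$ and $\mathbf w$, where $\zeta>0$.

Put $\bar\eta=\eta L(T+N+4M)$ and

$$\rho=\min_{t\ge0}\ \max_{S\subseteq[M]}\ \bigl\{1-2c_N(S)+t\,(2\pi(S)-1)\bigr\}\in[0,1].\tag{3}$$

**Theorem 1 (Exact Floor)** Under Assumptions 1 and 2, the optimal small-step floor is $\rho^2\zeta^2$, in the following sense.

1) There is a policy, depending only on $(M,N,\pi)$, for which $\mathcal E\le(\rho^2+C\bar\eta)\zeta^2$ whenever $\bar\eta\le1/48$. Here $C$ is absolute.

2) There are scalar strongly convex quadratic losses and a starting point with the following properties. If $\bar\eta\le1/48$, every policy has $|\nabla F(w^{(k)})|\ge(\rho-16\bar\eta)\zeta$ for all $k$. For every $\eta>0$, every policy has $\limsup_k|\nabla F(w^{(k)})|\ge\rho\zeta$.

Moreover,

$$D\le\rho\le2D,\qquad D:=\max_S\{\pi(S)-c_N(S)\}.\tag{4}$$

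*Proof:* See Appendix B.

**Remark 1 (Comparison)** The criterion $D=0$ is the condition of [8], applied to the sets $W_k$. It holds for every profile when $N\ge M-1$, so the heterogeneity floor in [1] is avoidable at the buffer length used there. Part 1) needs a very small learning rate, and we make no claim about its speed.

**Remark 2 (Relative Assumptions)** The analysis in [1] also bounds local gradients and recent global gradients by multiples of the current global gradient. We do not assume this. Nevertheless, if $0<\bar\eta\le\rho/48$, then part 2) and (11) below give both bounds along every trajectory of the hard instance, with constants depending only on $\rho$.

## IV. Optimal Buffer Length and Aggregation

With $0\log0=0$, define

$$Q(x)=x\log x-x+1,\qquad H(x,y)=(x+y)\log(x+y)-x\log x-y\log y .$$

For $\beta>0$, let $\mu(\beta)$ be the unique solution of $H(\beta,\mu)=1$. Equivalently,

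$$Q(\beta+\mu)=Q(\beta)+Q(\mu).\tag{5}$$

Put $A(\beta)=Q(\mu(\beta))$. By Lemma 1 in Appendix A, $A$ increases from $A(1)$ to $1$ on $[1,\infty)$. Our constants are

$$\kappa=A(1)\approx0.1259,\qquad \nu=A'(1)\approx0.2537,\qquad \lambda=\max_{\beta\ge1}\{A(\beta)-Q(\beta)\}\approx0.152 .$$

All asymptotics are for $M\to\infty$.

### A. Slots Available to a Set of Tiers

**Theorem 2 (Fewest Multiples)**

1) Fix $\beta>1$. Uniformly over $S\subseteq[M]$ with $|S|\ge M(\log M)^{-Q(\beta)}$,
$$d(S)\ge\frac{|S|}{M}(\log M)^{-A(\beta)-o(1)} .$$
Some set of size $M(\log M)^{-Q(\beta)+o(1)}$ satisfies $d(S)\le(|S|/M)(\log M)^{-A(\beta)+o(1)}$.

2) For fixed $z\in\mathbb R$,
$$\min_{S\subseteq[M],\ |S|\ge\Phi(-z)M}d(S)=(\log M)^{-\kappa}\exp\bigl(-(\nu z+o(1))\sqrt\ell\bigr).$$

*Proof:* See Appendix C.

**Remark 3 (Why $\kappa>\delta_0$)** Ford's exponent comes from the rare tiers with about $0.72\,\ell$ prime factors. A typical tier has about $\ell$ prime factors, and its multiples are shared with more competitors. Since typical tiers hold almost all the data, they set the threshold.

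### B. Buffer Length

**Theorem 3 (Phase Transition)** Let the profile be balanced, and let $N+1=(\log M)^{a+o(1)}$ with $a\ge0$ fixed.

1) If $a<\kappa$, then $1-\rho=(\log M)^{a-\kappa+o(1)}$.

2) If $\kappa<a<1$, then $\rho=(\log M)^{-Q(\beta)+o(1)}$, where $\beta>1$ solves $A(\beta)=a$.

3) If $a>1$, then $\rho=0$ for all large $M$.

4) If $\pi_m=1/M$ and $\log(N+1)=\kappa\ell+(\nu x+o(1))\sqrt\ell$ for a fixed real $x$, then
$$\rho\to\min\{1,\ \Phi(-x)/\Phi(x)\}.$$

*Proof:* See Appendix D.

**Remark 4 (Trivial Floor)** Using tier 1 alone already gives a small-step floor of at most $\zeta^2$. By part 1), a short buffer makes all weight optimization asymptotically useless in the worst case.

### C. Noise with an Unrestricted Server

Theorem 3 concerns the update (2). We now keep the channel (1), with independent $\mathcal N(0,\sigma^2)$ noise, and drop (2). The server has unlimited memory and may choose the broadcast models and the probability vectors $\alpha^{(k)}$ adaptively.

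Let $F_m(w)=Lw^2/2+h_mw$, where $L$ is known and the unknown coefficients satisfy $|h_m|\le\zeta/2$. Let $\mathcal R_K$ be the minimax value of $\mathbb E|\nabla F(\hat w)|^2$ for an output $\hat w$ computed from $K$ received signals. Define

$$\Lambda=\max\Bigl\{(\pi\cdot v)^2:\ \mathbb E_k\max_{m\mid k}v_m^2\le1\Bigr\}.\tag{6}$$

**Theorem 4 (Noise Cost)** If $T\mid K$ and $K\ge M\sigma^2/\zeta^2$, then

$$\frac{\Lambda\sigma^2}{16K}\le\mathcal R_K\le\frac{\Lambda\sigma^2}{K}.$$

For balanced profiles, $\Lambda=(\log M)^{\lambda+o(1)}$.

*Proof:* See Appendix E.

A single tier has $\Lambda=1$. Thus rescaled steps or longer memory can remove the bias, but an unbounded noise penalty remains.

### D. Staggered Uploads

Let tier $m$ instead upload when $k\equiv o_m\pmod m$, with $\mathbf w^{(i)}=\mathbf w^{(0)}$ for $i<0$. Periods and staleness are unchanged, and uploads still coincide with slot boundaries.

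**Theorem 5 (Offsets)** Let $\pi_m=1/M$ and $N=0$, and give all the weight in each slot to the slowest available tier. There are offsets for which, under Assumptions 1 and 2 and without noise,

$$\limsup_{\eta\to0}\mathcal E\le\zeta^2(1+\log M)^3/M .$$

*Proof:* See Appendix E.

With all offsets zero, the best floor for the same system is $(1-o(1))\zeta^2$.

## V. Numerical Results

Table II evaluates the curve in Theorem 3, part 2). The buffer has length $(\log M)^{a+o(1)}$ and the floor is $\zeta^2(\log M)^{-2Q(\beta)+o(1)}$.

TABLE II: Buffer and Floor Exponents

| $\beta$ | $\mu(\beta)$ | $a=A(\beta)$ | $2Q(\beta)$ |
|---|---|---|---|
| $\downarrow1$ | 0.542 | 0.126 | 0 |
| 1.5 | 0.414 | 0.221 | 0.216 |
| 2 | 0.356 | 0.277 | 0.773 |
| 3 | 0.298 | 0.341 | 2.592 |

These powers grow slowly, so at practical sizes one should use (3) or (4) directly. Take $M=8$, as in the IoT experiment of [1], with equal shares.

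For $N=0$, we have $d(\{2,\dots,8\})=27/35$, so $\rho\ge7/8-27/35>0.1$.

For $N=1$, we have $c_1(S)\ge\min(1,2/\min S)$. This is at least $|S|/8$ except for the sets $\{j,\dots,8\}$ with $3\le j\le6$. Those sets satisfy Hall's condition because $c_1(\{3,4\})=5/6$, $c_1(\{4,5\})=7/10$ and $c_1(\{6,7\})=11/21$. Hence one stored signal is necessary and sufficient for a zero floor.

## VI. Conclusion

We determined the optimal noiseless small-step floor of SA-AirFed. For balanced data, the buffer of length $M$ can be shortened to $(\log M)^{\kappa+o(1)}$ with a vanishing floor, and to $(\log M)^{1+o(1)}$ with a zero floor. Neither exponent can be lowered. Both limits come from starting all tiers in phase. The best convergence speed with short buffers remains open.

## Appendix A: Proof of Lemmas

The letter $p$ denotes a prime. Besides the estimates of Chebyshev and Mertens, we use the following standard facts [16].

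- **(F1)** If $f$ is completely multiplicative and $0\le f(p)\le\min(Z,3p/4)$, then $\sum_{m\le M}f(m)\ll_Z M\exp\sum_{p\le M}(f(p)-1)/p$.
- **(F2, Sathe–Selberg)** For fixed $\beta>1$, the number of $m$ with $\omega(m)\ge\beta\ell$ is $M(\log M)^{-Q(\beta)+o(1)}$, both in $[M]$ and in $(M/2,M]$.
- **(F3, Erdős–Kac)** For uniform $m\in[M]$, both $(\omega(m)-\ell)/\sqrt\ell$ and $(\Omega(m)-\ell)/\sqrt\ell$ are asymptotically standard normal.
- **(F4, Turán–Kubilius)** Let $P$ be a set of primes up to $M$, let $E=\sum_{p\in P}1/p$, and let $\Omega_P$ count prime factors in $P$ with multiplicity. Then $\sum_{m\le M}(\Omega_P(m)-E)^2\ll M(E+1)$.
- **(F5, Sieve)** If $B\le(\log M)^{O(1)}$ and $y\ge M^{1/3}$, then $(y,2y]$ contains $\gg y/\ell$ integers with no prime factor up to $B$.

Let $\Pi=\prod_{p\le M}(1-1/p)\asymp e^{-\ell}$. The integers whose part composed of primes up to $M$ equals $s$ have density $\Pi/s$. In particular,

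$$d(S)\ge\Pi\sum_{m\in S}\frac1m\gg\frac{|S|}{M\log M}.\tag{7}$$

**Lemma 1** On $[1,\infty)$, the function $A$ increases to $1$. For $\beta>1$ and $x\ge1$,

$$A(x)\le A(\beta)+\theta\,(Q(x)-Q(\beta)),\qquad\theta=A'(\beta)/\log\beta>0 .$$

*Proof:* We have $H_x=\log(1+y/x)$ and $H_y=\log(1+x/y)$. Also $H(1,1)>1$, and $H(\beta,y)\to\infty$ as $\beta\to\infty$ for each $y>0$. So $\mu$ decreases from $\mu(1)<1$ to $0$, which proves the first claim.

The ratio $r=\beta/\mu$ increases with $\beta$, and

$$\frac{A'(\beta)}{Q'(\beta)}=\frac{\log(1/\mu)}{\log\beta}\cdot\frac{\log(1+1/r)}{\log(1+r)} .$$

The second factor decreases. For the first, the derivative of $\log(1/\mu)$ with respect to $\log\beta$ is $g(r)=r\log(1+1/r)/\log(1+r)$. Using $\log(1+u)\le u$ twice,

$$\frac{rg'(r)}{g(r)}=1-\frac1{(1+r)\log(1+1/r)}-\frac r{(1+r)\log(1+r)}\le0 .$$

Thus $\log(1/\mu)$ is a concave function of $\log\beta$ that is positive at $0$, so the first factor also decreases. Hence $A$ is a concave function of $Q$, and the claim is its tangent-line inequality. ∎

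For the next lemma, take $0=t_0<\dots<t_J=\ell$ with $\Delta_j=t_j-t_{j-1}\ge\ell^{1/3}$. Let $P_j$ consist of the primes with $t_{j-1}<\log\log p\le t_j$, and put $2$ in $P_1$. Write $\Omega_j=\Omega_{P_j}$ and $E_j=\sum_{p\in P_j}1/p=\Delta_j+O(1)$.

**Lemma 2** Suppose that $S\subseteq[M]\cap(y,2y]$ and that $\Omega_j(m)=k_j$ for all $m\in S$ and all $j$. Let $0\le x_j\le3\Delta_j$, and put

$$\Gamma=\max_j\Bigl\{\sum_{i\le j}H(k_i,x_i)-t_{j-1}\Bigr\}\ge0 .$$

Then

$$d(S)\ge\frac{|S|}M\exp\Bigl(-\sum_j\Delta_jQ(x_j/\Delta_j)-\Gamma-O(J\log\ell)\Bigr).$$

*Proof:* Put $r_j=\lfloor x_j\rfloor$ and $Z=\prod_jE_j^{r_j}/r_j!$. For each $j$, draw $r_j$ primes independently from $P_j$, with probabilities $1/(pE_j)$. Let $r$ be the product of all the draws. Each possible value of $r$ has probability at most $1/(Zr)$.

Let $f(s)$ count the members of $S$ dividing $s$. A product $s=mr$ has exactly $f(s)$ representations of this form. By Jensen's inequality,

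$$d(S)\ge\Pi\sum_{m\in S}\sum_r\frac1{mr\,f(mr)}\ge\Pi Z\sum_{m\in S}\frac1{m\,\mathbb Ef(mr)} .\tag{8}$$

Fix $m$, and suppose that $m'\in S\setminus\{m\}$ divides $mr$. Let $j$ be the last block in which $m$ and $m'$ differ. Since $\Omega_j(m)=\Omega_j(m')$, some prime $p\in P_j$ has a larger exponent in $m'$ than in $m$. This prime is one of the $r_j$ draws.

Write $m'=p\,u\,m_{>j}$, where $m_{>j}$ is the part of $m$ in the later blocks. Then $u$ divides $mr/p$ and is supported on the first $j$ blocks. It has $k_i$ prime factors in block $i<j$ and $k_j-1$ in block $j$. Fix which draw gives $p$, and condition on all the other draws. The number of candidates for $u$ is at most

$$\prod_{i\le j}\binom{k_i+r_i}{k_i}\le\exp\sum_{i\le j}H(k_i,x_i)\le e^{\Gamma+t_{j-1}} .$$

For each candidate, the condition $m'\in(y,2y]$ confines $p$ to a dyadic interval. By Chebyshev's estimate, this has probability $O(e^{-t_{j-1}}/E_j)$. Therefore

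$$\mathbb Ef(mr)\ll1+e^\Gamma\sum_jr_j/E_j\ll Je^\Gamma .$$

Finally, Stirling's formula gives

$$e^{-\Delta_j}E_j^{r_j}/r_j!\ge\exp\bigl(-\Delta_jQ(x_j/\Delta_j)-O(\log\ell)\bigr).$$

Substitute both bounds in (8), using $\Pi\asymp\prod_je^{-\Delta_j}$ and $1/m\ge1/M$. ∎

**Lemma 3** Put $B=N+1$ and $V=3+3\log_2B$. Then

$$\frac{Bd(S)}{Bd(S)+V}\le c_N(S)\le Bd(S).\tag{9}$$

If no member of $S$ has a prime factor up to $B$, then also

$$1-c_N(S)\le e^{-Bd(S)}.\tag{10}$$

*Proof:* The upper bound in (9) is a union bound.

Let $f$ be the indicator of the multiples of $S$ in $\mathbb Z/T\mathbb Z$, and let $X=\sum_{\tau<B}f(k-\tau)$. Since $f$ is invariant under multiplication by units, its Fourier coefficient at a reduced fraction $j/b$ depends only on $b$. Let $e_b$ be the sum of the squared moduli of the coefficients with denominator $b$. Then $\sum_be_b=d(S)$ and

$$\operatorname{Var}X=\sum_{b>1}e_bV_b,\qquad V_b=\frac1{\varphi(b)}\sum_{\substack{j\bmod b\\ (j,b)=1}}\Bigl|\sum_{\tau<B}e^{2\pi \mathrm i j\tau/b}\Bigr|^2 ,$$

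where $\varphi$ is Euler's function. We claim that $V_b\le BV$.

If $b\le B^3$, extend the outer sum to all $j\not\equiv0$. It then equals $r(b-r)\le Bb$, where $r=B\bmod b$. The claim follows from $b/\varphi(b)\le1+\omega(b)\le V$.

If $b>B^3$, expand the square. By the formula for Ramanujan sums and $\varphi(n)\ge\sqrt{n/2}$, each term with $\tau\ne\tau'$ contributes at most $1/\varphi(b/\gcd(b,\tau-\tau'))\le\sqrt2/B$ in modulus. So $V_b\le3B$.

Thus $\operatorname{Var}X\le V\,\mathbb EX$, and $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$ gives (9).

For (10), consider a prime $B<p\le M$ and the vector of exponents of $p$ in $\gcd(k-\tau,T)$, $\tau<B$. At most one entry is nonzero. Take two increasing functions of disjoint sets of entries, normalized to vanish at zero. They are nonnegative and their product is zero, so their covariance is nonpositive. The vector is therefore negatively associated.

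These vectors are independent for different primes. A union of independent negatively associated families is negatively associated. In such a family, nonnegative decreasing functions of disjoint subfamilies satisfy $\mathbb E\prod\le\prod\mathbb E$ [17]. Applying this to the functions $1-f(k-\tau)$ gives $1-c_N(S)\le(1-d(S))^B$. ∎

## Appendix B: Proof of Theorem 1

*Step 1: Effective weights.* In slot $k$, tier $m$ receives total weight $q_m^{(k)}=\sum_\tau s_\tau^{(k)}\alpha_m^{(k-\tau)}$, where $\alpha_m^{(j)}=0$ if $m\nmid j$. The vector $q^{(k)}$ is a probability vector on $W_k$. Let $\mathcal Q$ be the polytope of all averages $\mathbb E_k\,b^{(k)}$, where $b^{(k)}$ is a probability vector on $W_k$.

Every point of $\mathcal Q$ is the period average of $q^{(k)}$ for some periodic policy. To see this, choose for each $m\in W_k$ a lag $\tau\le N$ with $m\mid k-\tau$. Set $g(k,\tau,m)=b_m^{(k)}$ at that lag and zero elsewhere. Define, periodically,

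$$s_\tau^{(k)}=\sum_mg(k,\tau,m),\qquad z_j=\sum_\tau s_\tau^{(j+\tau)},\qquad\alpha_m^{(j)}=\frac1{z_j}\sum_\tau g(j+\tau,\tau,m).$$

If $z_j=0$, take $\alpha_1^{(j)}=1$. Then $\mathbb E_kq_m^{(k)}=\mathbb E_jz_j\alpha_m^{(j)}=\mathbb E_kb_m^{(k)}$. In the first $N$ slots, use $s_0^{(k)}=1$ instead.

*Step 2: Duality.* We claim that $\rho=\min_{q\in\mathcal Q}\min_{t}\|q-t\pi\|_1$. Negative $t$ is worse than $t=0$. For fixed $t\ge0$, the minimax theorem gives

$$\min_{q\in\mathcal Q}\|q-t\pi\|_1=\max_{\|h\|_\infty\le1}\Bigl\{\mathbb E_k\min_{m\in W_k}h_m-t\,\pi\cdot h\Bigr\}.$$

Write $h$ as the average over $u\in[-1,1]$ of the vectors $1-2\cdot\mathbb 1\{h\le u\}$. Both terms on the right commute with this average. So the maximum is attained at some $h=1-2\cdot\mathbb 1_S$, which gives (3).

Next, $\min_t\|q-t\pi\|_1=\max\{q\cdot h:\|h\|_\infty\le1,\ \pi\cdot h=0\}$. A second use of the minimax theorem yields $h^*$ with

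$$\|h^*\|_\infty\le1,\qquad\pi\cdot h^*=0,\qquad\mathbb E_k\min_{m\in W_k}h_m^*=\rho .$$

Taking $t=1$ in (3) gives $\rho\le2D$. Taking $h=\pi(S)-\mathbb 1_S$ and using $q(S)\le c_N(S)$ gives $\rho\ge D$.

*Step 3: Drift.* Let $R=T+N+4M$, $g_k=\|\nabla F(\mathbf w^{(k)})\|$ and $G_k=g_k+\zeta$. Suppose that $\bar\eta\le1/48$. We show by induction that every policy has $\|\mathbf u^{(k)}\|\le2G_{k-1}$.

If this holds before slot $k$, then $|G_i-G_{i-1}|\le2\eta LG_{i-1}$ for $i<k$. Every gradient in $\mathbf u^{(k)}$ therefore has norm at most $(1-2\eta L)^{-R}G_{k-1}\le2G_{k-1}$, which completes the induction. Consequently, for $|i-k|\le R$,

$$G_i\le2G_k,\qquad\|\nabla F_m(\mathbf w^{(i)})-\nabla F_m(\mathbf w^{(k)})\|\le4\bar\eta G_k .\tag{11}$$

*Step 4: Upper bound.* Use the periodic policy of a minimizer $(q,t)$ from Step 2. For every $\mathbf w$,

$$\Bigl\|\sum_mq_m\nabla F_m-\nabla F\Bigr\|=\Bigl\|\sum_m(q_m-t\pi_m)(\nabla F_m-\nabla F)\Bigr\|\le\rho\zeta .$$

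For $k\ge N$, (11) gives $\mathbf w^{(k+T)}=\mathbf w^{(k)}-\eta T\mathbf v$ with $\|\mathbf v-\nabla F(\mathbf w^{(k)})\|\le\rho\zeta+4\bar\eta G_k$. Since $\eta T\le1/L$, smoothness gives

$$\frac{2}{\eta T}\bigl(F(\mathbf w^{(k+T)})-F(\mathbf w^{(k)})\bigr)\le-g_k^2+(\rho\zeta+4\bar\eta G_k)^2\le-(1-24\bar\eta)g_k^2+(\rho^2+24\bar\eta)\zeta^2 .$$

Sum over the multiples $k$ of $T$, and use (11) for the slots in between. This proves part 1).

*Step 5: Lower bound.* Take $F_m(w)=Lw^2/2+\zeta h_m^*w$. Put $x_k=-Lw^{(k)}=-\nabla F(w^{(k)})$, and start at $x_0=\zeta$. We may assume $\rho\ge16\bar\eta$. For every policy, Step 2 and (11) give

$$x_{k+T}\ge\psi(x_k),\qquad\psi(x)=x+\eta LT\bigl(\rho\zeta-x-4\bar\eta(|x|+\zeta)\bigr).$$

The map $\psi$ is increasing and fixes $x^*=(\rho-4\bar\eta)\zeta/(1+4\bar\eta)$, which lies in $[(\rho-8\bar\eta)\zeta,\zeta]$. Hence $x_k\ge x^*$ whenever $T\mid k$. By (11), $x_k\ge(\rho-16\bar\eta)\zeta$ for all $k$.

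Now let $\eta$ be arbitrary, and suppose that $|x_k|\le\bar x<\rho\zeta$ for all large $k$. Then eventually $x_{k+T}-x_k\ge\eta LT(\rho\zeta-\bar x)>0$, contradicting boundedness. ∎

## Appendix C: Proof of Theorem 2

*Upper bounds.* Let $\beta$ lie in a bounded subset of $[0.9,\infty)$, and write $\mu=\mu(\beta)$. Then $\mu<1<\beta+\mu$. Put

$$S_\beta=\{m\in(M/\ell,M]:\omega(m)\ge\beta\ell\}.$$

Let $X$ count the primes up to $M$ that divide a uniform $k$ modulo $T$. It is a sum of independent indicators with mean $\ell+O(1)$. Chernoff's bound gives $\mathbb P(X\ge(\beta+\mu)\ell)\ll e^{-\ell Q(\beta+\mu)}$.

Given $m\mid k$, the variable $X-\omega(m)$ is a sum of independent indicators with mean $\ell-O(\log\ell)$, because $\sum_{p\mid m}1/p\ll\log\ell$. It is at most $\mu\ell$ with conditional probability at most $\ell^{O(1)}e^{-\ell Q(\mu)}$.

Every multiple of a member $m$ of $S_\beta$ satisfies one of these two events. A union bound and (5) give

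$$d(S_\beta)\le\ell^{O(1)}e^{-\ell A(\beta)}\bigl(e^{-\ell Q(\beta)}+|S_\beta|/M\bigr).\tag{12}$$

With (F2), this proves the upper bound in part 1).

For part 2), fix $\varepsilon>0$ and take $\beta=1+(z-\varepsilon)/\sqrt\ell$. By (F3), $|S_\beta|\ge\Phi(-z)M$ for large $M$. Also $\ell A(\beta)=\kappa\ell+\nu(z-\varepsilon)\sqrt\ell+O(1)$. Apply (12) and let $\varepsilon\to0$.

*Lower bound in part 1).* Fix $J$ and use equal blocks of length $\Delta=\ell/J$. By (F1) with $f(p)=3/2$, there is $C=C(\beta)$ such that at most $|S|/4$ integers $m\le M$ have $\Omega(m)>C\ell$. Discard these and all $m\le|S|/4$.

The remaining elements lie in $O(\ell)$ dyadic intervals and have at most $(C\ell+1)^J$ vectors of block counts. So some $S'\subseteq S$ with $|S'|\ge|S|\ell^{-O(J)}$ lies in one dyadic interval and has constant counts $k_j$.

Put $\beta_j=\max(1,k_j/\Delta)\le CJ$. Apply (F1) with $f(p)=1$ on $P_1$ and $f(p)=\beta_j$ on $P_j$ for $j\ge2$. This gives

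$$|S'|\ll_{C,J}M\exp\Bigl(-\Delta\sum_{j\ge2}Q(\beta_j)\Bigr),\qquad\text{so}\qquad\Delta\sum_{j\ge2}Q(\beta_j)\le(Q(\beta)+o(1))\ell .$$

In Lemma 2, choose $x_1=0$ and $x_j=\Delta\mu(\beta_j)$ for $j\ge2$. The function $H$ is increasing in each variable and homogeneous of degree one. So $H(k_1,x_1)=0$ and $H(k_j,x_j)\le\Delta$, which gives $\Gamma=0$. By Lemma 1,

$$\sum_j\Delta Q(x_j/\Delta)=\Delta+\Delta\sum_{j\ge2}A(\beta_j)\le\Bigl(A(\beta)+\frac{1+\theta Q(\beta)}J+o(1)\Bigr)\ell .$$

Since $d(S)\ge d(S')$ and $J$ is arbitrary, the bound follows.

*Lower bound in part 2).* Take $J=2\lceil\ell^{0.3}\rceil$ and $\Delta_j=\Delta\min(j,J+1-j)$, with $\Delta\asymp\ell^{0.4}$ chosen so that the lengths sum to $\ell$. Put $\Delta_0=\Delta$. By (F4) and Markov's inequality, all but $o(M)$ integers $m\le M$ satisfy

$$\sum_j(\Omega_j(m)-\Delta_j)^2/\Delta_j\le J\log\ell .\tag{13}$$

Fix $\varepsilon>0$ and let $|S|\ge\Phi(-z)M$. By (F3), $S$ has $\gg_{z,\varepsilon}M$ elements that exceed $M/\ell$, satisfy (13), and have $\Omega(m)\le\ell+(z+\varepsilon)\sqrt\ell$. Among them, choose $S'$ in one dyadic interval with constant counts $k_j$ and $|S'|\ge Me^{-O(J\log\ell)}$. By (13), $k_j/\Delta_j\to1$ uniformly in $j$.

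Define $Y(b,t)>0$ by $H(b,Y)=t$, and choose

$$x_j=\Delta_j\,Y(k_j/\Delta_j,\ \Delta_{j-1}/\Delta_j).$$

The second argument lies in $[1/2,2]$ and $H(1,3)>2$, so $x_j\le3\Delta_j$ for large $M$. Since $H(k_j,x_j)=\Delta_{j-1}$, we have $\Gamma=\Delta$.

The function $Q(Y(b,t))$ is smooth for $b,t>0$, and equals $A(b)$ at $t=1$. Taylor expansion at $(1,1)$ gives, with a constant $\nu_1$,

$$\Delta_jQ(x_j/\Delta_j)=\kappa\Delta_j+\nu(k_j-\Delta_j)+\nu_1(\Delta_{j-1}-\Delta_j)+O\Bigl(\frac{(k_j-\Delta_j)^2+\Delta^2}{\Delta_j}\Bigr).$$

On summing over $j$, the terms in $\nu_1$ cancel because $\Delta_0=\Delta_J$. The errors total $O(J\log\ell+\Delta\log J)=o(\sqrt\ell)$. Lemma 2 now gives

$$d(S)\ge\exp\bigl(-\kappa\ell-\nu(z+\varepsilon)\sqrt\ell-o(\sqrt\ell)\bigr).$$

Let $\varepsilon\to0$. ∎

## Appendix D: Proof of Theorem 3

Throughout, $B=N+1$ and $V=O(\ell)$. For a set $S$, let $S^\circ$ consist of its members with no prime factor up to $B$. By (9),

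$$\pi(S)\le1-\ell^{-3}\ \text{ and }\ Bd(S)\ge\ell^3V\pi(S)\quad\Longrightarrow\quad c_N(S)\ge\pi(S).\tag{14}$$

*Part 1).* By (3), every $S$ with $\pi(S)\ge1/2$ gives $1-\rho\le2c_N(S)$. Theorem 2, part 2), with $\Phi(-z)\ge1-1/(2C_0)$, supplies such a set with $d(S)\le(\log M)^{-\kappa+o(1)}$. Now apply the upper bound in (9).

Conversely, take $t=\min\{c_N(S):\pi(S)\ge1/4\}$ in (3). The expression in braces is at most $1-t$ when $\pi(S)\ge1/4$, and at most $1-t/2$ otherwise. So $1-\rho\ge t/2$. Theorem 2 and (9) give $t\ge(\log M)^{a-\kappa-o(1)}$.

*Part 2).* For $\beta'>\beta$, the extremal set of Theorem 2 has $c_N(S)\le Bd(S)=o(\pi(S))$. Hence $D\ge(\log M)^{-Q(\beta')-o(1)}$.

Now let $1<\beta'<\beta$, so that $A(\beta')<a$. There are three kinds of sets.

- If $|S|<M(\log M)^{-Q(\beta')}$, then $\pi(S)\le C_0(\log M)^{-Q(\beta')}$.
- If $S$ is larger and $\pi(S)\le1-\ell^{-3}$, then Theorem 2 and (14) give $c_N(S)\ge\pi(S)$.
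- If $\pi(S)>1-\ell^{-3}$, then $S$ omits $O(M/\ell^3)$ tiers, so $|S^\circ|\gg M/\ell$ by (F5). Theorem 2 and (10) give $1-c_N(S)\le\exp(-(\log M)^{a-A(\beta')-o(1)})$.

Thus $D\ll(\log M)^{-Q(\beta')}$. Let $\beta'\to\beta$ from both sides and use (4).

*Part 3).* By (7) and (14), Hall's condition holds whenever $\pi(S)\le1-\ell^{-3}$. It also holds for $S=[M]$. In the remaining case, $\delta=1-\pi(S)$ satisfies $1/(C_0M)\le\delta<\ell^{-3}$.

By (F5), the integers in $(\sqrt\delta M,M]$ with no prime factor up to $B$ have reciprocal sum $\gg\log(1/\delta)/\ell$. At most $C_0\delta M$ of them are missing from $S$, and these contribute at most $C_0\sqrt\delta=o(1/\ell)$. By (7),

$$Bd(S^\circ)\gg\frac{B\log(1/\delta)}{\ell\log M}.$$

So $Bd(S^\circ)\ge\log(1/\delta)$ for large $M$, and (10) gives $1-c_N(S)\le\delta$. Hence $D=0$.

*Part 4).* Fix $\varepsilon>0$ and put $\phi_\pm=\Phi(x\pm\varepsilon)$. By Theorem 2 and (9), $c_N(S)\to1$ uniformly over sets with $\pi(S)\ge1-\phi_-$. Also, some $S^*$ has $\pi(S^*)\ge1-\phi_+$ and $c_N(S^*)\to0$.

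Take $t=1/\phi_-$ in (3). Sets with $\pi(S)\ge1-\phi_-$ contribute at most $t-1+o(1)$. The others contribute at most $1+t(1-2\phi_-)=t-1$. Hence $\rho\le\min(1,1/\phi_--1)+o(1)$.

For every $t$, the sets $[M]$ and $S^*$ show that the maximum in (3) is at least

$$\max\{t-1,\ 1+t(1-2\phi_+)\}-o(1)\ge\min(1,1/\phi_+-1)-o(1).$$

Let $\varepsilon\to0$. ∎

## Appendix E: Proofs of Theorems 4 and 5

*Proof of Theorem 4:* After subtracting known terms, the server observes $\alpha^{(k)}\cdot h+n^{(k)}$. Its task is to estimate $\pi\cdot h$ in squared error.

Let $v$ attain (6), so that $v_m^2\le m\le M$. Consider $h=\pm\sigma v/(2\sqrt K)$, both of which are admissible. For any adaptive server, the chain rule bounds the relative entropy between the two transcripts by

$$\frac1{2K}\sum_{k\le K}\max_{m\mid k}v_m^2\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The targets are $\pm\sigma\sqrt{\Lambda/(4K)}$. Every estimator is at distance at least $\sigma\sqrt{\Lambda/(4K)}$ from its target with probability at least $1/4$ under one of the hypotheses. This gives the lower bound.

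The upper bound is a duality of the kind introduced by Elfving [18]. The functional $v\mapsto\pi\cdot v$ has norm $\sqrt\Lambda$ with respect to $(\mathbb E_k\max_{m\mid k}v_m^2)^{1/2}$. The Hahn–Banach theorem gives periodic coefficients $b_m^{(k)}$, supported on $m\mid k$, with

$$\mathbb E_kb_m^{(k)}=\pi_m,\qquad\mathbb E_k\Bigl(\sum_m|b_m^{(k)}|\Bigr)^2\le\Lambda .$$

Taking absolute values and scaling down for each $m$ makes them nonnegative. Put $z_k=\sum_mb_m^{(k)}$ and $\alpha^{(k)}=b^{(k)}/z_k$, with any admissible choice when $z_k=0$. The average of $z_k$ times the $k$-th observation is unbiased and has variance at most $\Lambda\sigma^2/K$.

It remains to estimate $\Lambda$. Put $\Lambda'=\max_{S\ne\emptyset}\pi(S)^2/d(S)$. Indicator vectors show that $1\le\Lambda'\le\Lambda$. Conversely, take a nonnegative maximizer $v$, and let $U_u=\{m:v_m>u\}$. Then $\int_0^\infty2u\,d(U_u)\,du\le1$. By (7) and the Cauchy–Schwarz inequality,

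$$\sqrt\Lambda=\int_0^\infty\pi(U_u)\,du\le1+\int_1^{\log M}\sqrt{\Lambda'd(U_u)}\,du+O(\log M)\int_{\log M}^\infty d(U_u)\,du\ll\sqrt{\ell\Lambda'} .$$

The extremal sets of Theorem 2 give $\Lambda'\ge(\log M)^{\lambda-o(1)}$.

For the reverse bound, sets with $|S|\le M/\log M$ contribute $O(1)$ by (7). Any other set has $|S|=M(\log M)^{-Q(\beta)}$ for some $\beta\in[1,e]$. Apply Theorem 2 at the next point $\beta'>\beta$ of a fixed finite grid. This gives $\pi(S)^2/d(S)\le(\log M)^{A(\beta')-Q(\beta)+o(1)}$. Refining the grid completes the proof. ∎

*Proof of Theorem 5:* Choose the offsets independently and uniformly. Let $q_m$ be the fraction of slots in which $m$ is the slowest available tier. As in reservoir sampling [19],

$$\mathbb Eq_m=\frac1m\prod_{m<j\le M}\Bigl(1-\frac1j\Bigr)=\frac1M .$$

Take independent uniform slots $k,k'$ modulo $T$ in the class of tier $m$. A tier $j>m$ avoids both with probability $1-1/j$ if $j\mid k-k'$, and with probability at most $(1-1/j)^2$ otherwise. Let $n$ count the tiers $j>m$ dividing $k-k'$. Then

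$$\mathbb E(Mq_m)^2\le\mathbb E\prod_{\substack{m<j\le M\\ j\mid k-k'}}\frac j{j-1}\le\mathbb E\prod_{j=m+1}^{m+n}\frac j{j-1}=1+\frac{\mathbb En}m .$$

Let $\operatorname{div}(m)$ be the number of divisors of $m$. We have

$$\mathbb En\le\sum_{j\le M}\frac{\gcd(j,m)}j\le\operatorname{div}(m)(1+\log M),\qquad\sum_{m\le M}\frac{\operatorname{div}(m)}m\le(1+\log M)^2 .$$

Hence

$$\mathbb E\|q-\pi\|_1^2\le\frac1M\sum_m\operatorname{Var}(Mq_m)\le\frac{(1+\log M)^3}M .$$

Fix offsets attaining this bound. Steps 3 and 4 of Appendix B use only periodicity and bounded staleness. They therefore apply with $\|q-\pi\|_1$ in place of $\rho$, after enlarging the absolute constants. ∎
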